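# Memorizing Discriminators Train Efficient Generators: A Central Limit Theorem for Polyharmonic GANs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study generative adversarial networks (GANs) whose discriminator memorizes the training set. At every step, it is the order-$m$ polyharmonic spline in $n$ dimensions that equals one on all $N$ real samples and zero on a fresh batch of generated samples. For smooth parametric generators on the torus, trained with the linear generator loss, we prove that the generator is nevertheless $\sqrt N$-consistent and asymptotically normal, even if the model is misspecified. In a well-specified model, its covariance is the Cramér–Rao bound times a factor $\kappa_{m,n}(\tau)$ that depends only on $m$, $n$ and the fraction $\tau$ of centers that are real. The factor equals one at $\tau=0$, so a memorizing discriminator can match maximum likelihood. For fixed $2m-n$, it equals $1+2\tau(2m-n)/n+O(n^{-5/4})$. For $\tau>0$ and large $n$, the order $\lfloor n/2\rfloor+1$ is strictly the most efficient among all orders up to $n^2/200$.

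## 1 Introduction

A GAN (Goodfellow et al., 2014) fits a generator to a density $p_d$ by following the gradient of a discriminator that separates real from generated samples. Asokan and Seelamantula (2023) showed that, under a penalty on its $m$-th order gradient, the least-squares discriminator is a polyharmonic spline centered on those samples. As the penalty weight vanishes, their Poly-LSGAN discriminator interpolates the labels. Infinitely wide least-squares discriminators also converge to minimum-norm interpolants (Franceschi et al., 2022).

**Statistical Theory of GANs**: Generalization bounds for GANs limit the capacity of the discriminator (Arora et al., 2017), and discriminator overfitting is treated as a failure mode in practice (Karras et al., 2020). Limit laws for the generator are known for parametric discriminators (Biau et al., 2020; Shen et al., 2022). Kaji et al. (2023) obtain efficiency with nonparametric discriminators that converge sufficiently fast to the Bayes discriminator. None of these results allows the discriminator to interpolate.

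**Interpolation of Noisy Labels**: Once the generator is accurate, the real/fake labels are pure noise. In fixed dimension, Sobolev interpolants of noisy labels are inconsistent (Rakhlin and Zhai, 2019; Buchholz, 2022; Karhadkar et al., 2026). Mallinar et al. (2022) predict their limiting error, and Barzilai and Shamir (2024) give upper bounds on the error.

### 1.1 Our Motivation

If discriminators are interpolants, then they fit noise on a training set that is reused at every step. **Can such a discriminator train a statistically accurate generator? What does memorization cost, and which gradient order costs least?** Asokan and Seelamantula found experimentally that their Poly-WGAN trains best with $m\approx\lceil n/2\rceil$. We show that, for interpolating discriminators, statistical efficiency singles out essentially the same order.

### 1.2 The Proposed Approach

The generator sees the discriminator only through integrals, and the integral of an interpolant is a quadrature rule. An exact cancellation between real and generated centers splits the generator update into a population gradient, a compensated sum of quadrature weights, and the interpolation error of a *smooth* function. The last term is $o(N^{-1/2})$ because $m>n/2$. The weights are nearly local, which gives a central limit theorem (Section 3). Scale invariance of the penalty then yields exact identities for their moments, from which we evaluate the variance (Section 4). All proofs are in the appendices.

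## 2 GANs with an Interpolating Discriminator

Throughout, $n\ge3$, the order $m>n/2$ is an integer, and the data lie on $\mathbb T^n=\mathbb R^n/\mathbb Z^n$. The density $p_d$ is positive and $C^m$. The generator $G_\theta$ has its parameter in a closed Euclidean ball $\Theta$. Its output density $p_\theta(x)$ is positive and smooth in $(\theta,x)$, and $\dot p_\theta=\nabla_\theta p_\theta$.

For a finite nonempty set $X$, let $\mathcal I_Xu$ be the unique minimizer of $\int\|\nabla^mv\|^2$ among $v\in H^m(\mathbb T^n)$ with $v=u$ on $X$. This is the periodic Poly-LSGAN discriminator in the limit of vanishing penalty weight.

The training set $\mathcal R_N=\{X_1,\dots,X_N\}$ is drawn i.i.d. from $p_d$ once. Let $T=N+M$ and $\tau_N=N/T$. Each training step draws a fresh set $\mathcal G$ of $\mathrm{Poisson}(M)$ many samples from $p_\theta$. It forms the interpolant $D$ that equals $1$ on $\mathcal R_N$ and $0$ on $\mathcal G$, and updates

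$$\theta\leftarrow\theta+\epsilon_t\,\frac TN\int D\,\dot p_\theta ,\qquad \epsilon_t>0,\quad\sum_t\epsilon_t=\infty,\quad\sum_t\epsilon_t^2<\infty. \tag{1}$$

The integral is $\nabla_\theta\mathbb E_zD(G_\theta(z))$ with $D$ frozen. Thus (1) is gradient descent on the linear, Wasserstein-type generator loss. The mean update and its population objective are

$$\Psi_N(\theta)=\frac TN\,\mathbb E\Big[\int D\,\dot p_\theta\,\Big|\,\mathcal R_N\Big],\qquad J_\tau(\theta)=\frac{\mathrm{KL}\big(p_d\,\|\,\tau p_d+(1-\tau)p_\theta\big)}{1-\tau}.$$

**The variance factor.** Let $Z\subset\mathbb R^n\setminus\{0\}$ be locally finite. Let $L^S$ minimize $\int\|\nabla^mu\|^2$ subject to $u(0)=1$ and $u=0$ on $Z$ and outside the ball $B_S$. For Poisson $Z$, these functions converge as $S\to\infty$ to an integrable Lagrange function $L$ (Lemma C.3). Its quadrature weight is $w(Z)=\int L$.

Let $\Pi$ and $\Pi'$ be independent Poisson processes of intensities $\tau$ and $1-\tau$. Put $\bar w(x)=\mathbb E[w((\Pi\cup\Pi')-x)\mid\Pi]$, and write $\mathsf d_yF=F(\Pi\cup\{y\})-F(\Pi)$. For $0\le\tau<1$, define

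$$\kappa_{m,n}(\tau)=\mathbb E\,\bar w(0)^2+\tau\int_{\mathbb R^n}\mathbb E\big[\mathsf d_y\bar w(0)\;\mathsf d_0\bar w(y)\big]\,dy. \tag{2}$$

## 3 The Limit Law of the Generator

The following theorem describes the outcome of training.

**Theorem 3.1.** *Let $N\to\infty$ with $\tau_N\to\tau\in[0,1)$. Then $\Psi_N\to-\nabla J_\tau$ in $C^1(\Theta)$, in probability.*

*Let $\theta^*$ be an interior local minimizer of $J_\tau$ with Hessian $\mathbf H\succ0$, and let $\theta_N^*$ be the nearby minimizer of $J_{\tau_N}$. There is a fixed closed ball $\mathcal B$ around $\theta^*$ such that, with probability tending to one, $\Psi_N$ has a unique zero $\hat\theta_N$ in $\mathcal B$, and the iteration (1), projected onto $\mathcal B$, converges to it almost surely. Moreover,*

$$\sqrt N(\hat\theta_N-\theta_N^*)\Rightarrow\mathcal N(0,\mathbf H^{-1}\Sigma\mathbf H^{-1}),\qquad\Sigma=\mathrm{Cov}_{p_d}(\psi)+\mathbb E_{p_d}\big[(\kappa_{m,n}(\eta)-1)\psi\psi^{\mathsf T}\big],$$

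*where $\rho=\tau p_d+(1-\tau)p_{\theta^*}$, $\eta=\tau p_d/\rho$ and $\psi=(1-\eta)\dot p_{\theta^*}/\rho$.*

The proof is given in Appendix D. Suppose that $p_d=p_{\theta_0}$ for an interior $\theta_0$, with Fisher information $\mathbf F\succ0$. Then $\theta_N^*=\theta_0$, $\eta\equiv\tau$, $\mathbf H=(1-\tau)\mathbf F$, and $\psi$ is $1-\tau$ times the score. Substitution, together with $\kappa_{m,n}(0)=1$ from Theorem 4.1, gives the following.

**Corollary 3.2.** *In a well-specified model,*

$$\sqrt N(\hat\theta_N-\theta_0)\Rightarrow\mathcal N\big(0,\ \kappa_{m,n}(\tau)\,\mathbf F^{-1}\big).$$

*If $M/N\to\infty$, however slowly, the generator **attains the Cramér–Rao bound**.*

### 3.1 Practical Considerations

The discriminator needs no bandwidth, penalty weight or sample splitting, and the update never evaluates $p_\theta$. Replacing the integral in (1) by an unbiased estimate with bounded variance does not change $\hat\theta_N$. The $C^1$ convergence holds on all of $\Theta$. Hence memorization creates no equilibria away from the critical points of $J_\tau$, and no extra ones near nondegenerate critical points.

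## 4 Interpreting the Choice of the Gradient Order

By Corollary 3.2, the asymptotic cost of memorization is a single number, the same for every well-specified model. The next theorem evaluates it.

**Theorem 4.1.** *Let $0\le\tau<1$, and let $w$ be the weight for a Poisson process of unit intensity.*

*(a) For all $n\ge3$ and $m>n/2$,*

$$1+\frac{\tau\,n(2m-n)}{41\,m^2}\ \le\ \kappa_{m,n}(\tau)\ \le\ 1+\frac{2\tau}{1-\tau}\operatorname{Var}w\ <\ \infty.$$

*(b) If $\tau$ and $2m-n$ are fixed and $n\to\infty$, then*

$$\kappa_{m,n}(\tau)=1+2\tau\,\frac{2m-n}{n}+O(n^{-5/4}).$$

With equal numbers of real and generated centers, the factor in (b) is $2m/n+O(n^{-5/4})$. Combining the two parts identifies the best order.

**Corollary 4.2.** *Fix $\tau\in(0,1)$. For all large $n$, the **unique most efficient order** in the range $n/2<m\le n^2/200$ is $m=\lfloor n/2\rfloor+1$.*

Both results are proved in Appendix E. For odd $n$, this order is $\lceil n/2\rceil$. For even $n$, the order $n/2$ admits no minimum-penalty interpolant, and the next one is optimal.

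## 5 Discussion and Conclusions

A discriminator that fits every label can train a generator at the parametric rate. The extra variance disappears when generated centers greatly outnumber real ones. With equal numbers, it is of relative order $1/n$ at the smallest admissible gradient order.

The results concern smooth positive densities on the torus, finite-dimensional generators and the linear generator loss. We do not treat the quadratic generator loss or data on lower-dimensional manifolds. The limit $N\to\infty$ is taken first, and we give no bound on the sample size at which it sets in. Corollary 4.2 concerns variance, whereas the experiments that motivated it measured speed of training. A formal expansion suggests that $\kappa_{m,n}(\tau)\to(1+\tau s)/(1-\tau s)$ when $s=1-n/(2m)$ is held fixed. We have not proved this.

## References

- Abadie, Imbens (2006). Large sample properties of matching estimators for average treatment effects. *Econometrica* 74.
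- Arora, Ge, Liang, Ma, Zhang (2017). Generalization and equilibrium in generative adversarial nets. *ICML*.
- Asokan, Seelamantula (2023). Data interpolants – that's what discriminators in higher-order gradient-regularized GANs are. arXiv:2306.00785.
- Barzilai, Shamir (2024). Generalization in kernel regression under realistic assumptions. arXiv:2312.15995.
- Biau, Cadre, Sangnier, Tanielian (2020). Some theoretical properties of GANs. *Ann. Statist.* 48.
- Bollobás, Thomason (1987). Threshold functions. *Combinatorica* 7.
- Buchholz (2022). Kernel interpolation in Sobolev spaces is not consistent in low dimensions. *COLT*.
- Chen, Shao (2004). Normal approximation under local dependence. *Ann. Probab.* 32.
- Duchon (1978). Sur l'erreur d'interpolation des fonctions de plusieurs variables par les $D^m$-splines. *RAIRO Anal. Numér.* 12.
- Franceschi et al. (2022). A neural tangent kernel perspective of GANs. arXiv:2106.05566.
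- Gazzola, Grunau, Sweers (2010). *Polyharmonic Boundary Value Problems*. Springer.
- Goodfellow et al. (2014). Generative adversarial nets. *NeurIPS*.
- Hangelbroek, Narcowich, Ward (2010). Kernel approximation on manifolds I. arXiv:0909.0033.
- Holzmann, Meister (2024). Multivariate root-n-consistent smoothing parameter free matching estimators and estimators of inverse density weighted expectations. Preprint.
- Kaji, Manresa, Pouliot (2023). An adversarial approach to structural estimation. *Econometrica* 91.
- Karhadkar, Sietsema, Needell, Montúfar (2026). Harmful overfitting in Sobolev spaces. arXiv:2602.00825.
- Karras et al. (2020). Training generative adversarial networks with limited data. *NeurIPS*.
- Last, Penrose (2017). *Lectures on the Poisson Process*. Cambridge.
- Mallinar et al. (2022). Benign, tempered, or catastrophic: a taxonomy of overfitting. arXiv:2207.06569.
- Narcowich, Ward, Wendland (2005). Sobolev bounds on functions with scattered zeros. *Math. Comp.* 74.
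- Penrose, Yukich (2001). Central limit theorems for some graphs in computational geometry. *Ann. Appl. Probab.* 11.
- Rakhlin, Zhai (2019). Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. *COLT*.
- Shen, Chen, Zhang (2022). Asymptotic statistical analysis of $f$-divergence GAN. arXiv:2209.06853.
- Sollich, Halees (2002). Learning curves for Gaussian process regression. *Neural Comput.* 14.

# Appendix

## A Mathematical Preliminaries

Set $\beta=2m-n$, $\gamma=\beta/n$ and $\alpha=1+\gamma$. Let $r_n$ be the radius of the ball of unit volume, and let $\hat u(\xi)=\int u(x)e^{-2\pi i\xi\cdot x}dx$. We normalize the penalty as

$$|u|_m^2=(2\pi r_n)^{-2m}\int\|\nabla^mu\|^2=\int a\,|\hat u|^2,\qquad a(\xi)=|\xi/r_n|^{2m}.$$

Then $\int F(a(\xi))\,d\xi=\int_0^\infty F(v^\alpha)\,dv$. We write $\mathcal A$ for the operator with symbol $a$. For random variables, $\|\cdot\|_p$ is the $L^p(\mathbb P)$ norm.

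**Poisson calculus** (Last and Penrose, 2017, Chapters 4, 12, 18, 19). Let $\Pi$ be a Poisson process with intensity measure $\mu$.

(P1) The Mecke formula states that $\mathbb E\sum_{x\in\Pi}u(x;\Pi\setminus x)=\int\mathbb Eu(x;\Pi)\,d\mu$. Its two-point version shows that, for finite $\mu$ and bounded $u$, the centered variable $\delta(u)=\sum_{x\in\Pi}u(x;\Pi\setminus x)-\int u(x;\Pi)\,d\mu$ has variance

$$\int\mathbb Eu(x)^2\,d\mu+\iint\mathbb E[\mathsf d_yu(x)\,\mathsf d_xu(y)]\,d\mu\,d\mu.$$

(P2) Every $F\in L^2$ has an orthogonal chaos expansion. Its $k$-th term has squared norm $v_k=\frac1{k!}\int(\mathbb E\,\mathsf d_{y_1}\cdots\mathsf d_{y_k}F)^2d\mu^k$, and $\mathbb E\int(\mathsf d_yF)^2d\mu=\sum_kkv_k$. For deterministic $\varphi\in L^2$, the compensated sum $I_1(\varphi)$ satisfies $\mathbb E[F\,I_1(\varphi)]=\int\varphi(y)\,\mathbb E\,\mathsf d_yF\,d\mu$ and $\mathbb EI_1(\varphi)^4=3\|\varphi\|_2^4+\|\varphi\|_4^4$.

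(P3) For bounded $F$ and intensity $\lambda\,dy$ on a space of finite volume, $\frac d{d\lambda}\mathbb EF=\int\mathbb E\,\mathsf d_yF\,dy$.

**Local dependence** (Chen and Shao, 2004). Suppose that $O(N)$ centered variables have uniformly bounded third absolute moments and a dependency graph of bounded degree. If their sum divided by $\sqrt N$ has convergent variance, then it converges to the centered normal law with that variance.

**Boggio's formula** (Gazzola et al., 2010, Lemma 2.27). The Dirichlet Green function of $(-\Delta)^m$ on $B_1$ equals $[\,n|B_1|4^{m-1}\Gamma(m)^2\beta\,]^{-1}$ at $(0,0)$. In our normalization,

$$\sup_{u\in H_0^m(B_d)}\frac{u(0)^2}{|u|_m^2}=\frac1\gamma\Big(\frac d{r_n}\Big)^{\beta}\,\frac{\Gamma(n/2)^2\,\Gamma(n/2+1)^{2\gamma}}{\Gamma(m)^2}. \tag{3}$$

By Stirling's formula, the last fraction tends to $e^{-\beta}$ when $\beta$ is fixed and $n\to\infty$.

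## B Related Works

**Matching Estimators**: The closest statistical precedent is nearest-neighbor matching (Abadie and Imbens, 2006). There, averaging an inconsistent regression estimate gives a normal limit with inflated variance, but the bias prevents root-$N$ consistency in higher dimensions. Holzmann and Meister (2024) remove that bias by local polynomial fits. Our weights come from a global linear system, may be negative, and depend on the parameter being trained.

**Techniques**: Lemma C.1 is the zeros lemma of Duchon (1978) and Narcowich et al. (2005). Lemma C.2 follows Matveev's decay argument, as used by Hangelbroek et al. (2010). We reprove both to track the dimension. The localization and de-Poissonization scheme follows Penrose and Yukich (2001). Differentiating a posterior covariance in the sample size is a device from learning-curve theory (Sollich and Halees, 2002). The superposition argument in Appendix E is that of Bollobás and Thomason (1987).

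## C Lagrange Functions on Random Centers

### C.1 Localization

Here $A$ denotes quantities in $[1,m^{Cm}]$, with $C$ absolute, that may change between occurrences. Set $\varepsilon=1/(4m^2)$.

**Lemma C.1.** *Let $B$ be a ball of radius $r$. If $u\in H^m(B)$ has a zero in every ball of radius $\varepsilon r$ contained in $B$, then*

$$r^{n/2}\sup_B|u|+\sum_{j<m}r^j\|\nabla^ju\|_{L^2(B)}\le A\,r^m\|\nabla^mu\|_{L^2(B)}.$$

*Proof.* Take $r=1$. Choose a polynomial $P$ of degree below $m$ so that all derivatives of $v=u-P$ of order below $m$ have mean zero. Poincaré's inequality on the unit ball has constant at most one, so $\|\nabla^jv\|_2\le\|\nabla^mu\|_2$ for $j\le m$. For smooth $v$ and $x,z\in B$,

$$v(x)=\frac{(-1)^m}{(m-1)!}\int_0^1t^{m-1}\partial_t^m\big[(1-t)^mv(x+t(z-x))\big]\,dt.$$

Take the $L^2$ norm in $z$. The dilation costs $t^{-n/2}$, and $\int_0^1t^{m-1-n/2}dt\le2$. By density, $\sup|v|\le A\|\nabla^mu\|_2$.

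Every point of $B$ is within $2\varepsilon$ of a zero of $u$. Markov's polynomial inequality $\sup|\nabla P|\le m^2\sup|P|$ therefore gives $\sup|P|\le2\sup|v|$. It also bounds all derivatives of $P$. ∎

For dyadic $S\ge2$, put $\Lambda^S=L^S-L^{S/2}$, and let $\Lambda^1=L^1$. The function $\Lambda^S$ depends only on $Z\cap B_S$.

**Lemma C.2.** *We have $|\Lambda^S|_m\le|L^1|_m$ and $\|\Lambda^S\|_1+\|\Lambda^S\|_2\le AS^{2m}|\Lambda^S|_m$. If $Z$ meets every ball of radius $\varepsilon\sqrt S$ contained in $B_S$, then*

$$|\Lambda^S|_m\le Ae^{-\sqrt S/A}|L^1|_m.$$

*Proof.* The constraint sets are nested affine spaces, so $|\Lambda^S|_m^2=|L^{S/2}|_m^2-|L^S|_m^2$. This and Friedrichs' inequality give the first two claims.

For the last, we may assume $S\ge64$. Put $u=L^S$ and $r=\sqrt S$. Let $E(s)$ be the part of $|u|_m^2$ coming from $\{|x|>s\}$. For $0\le s\le S/2-3r$, convolve the indicator of $B_{s+3r/2}$ with $m$ copies of the uniform density on $B_{r/(2m)}$. The result $\chi$ equals one on $B_{s+r}$, vanishes outside $B_{s+2r}$, and satisfies $\|\nabla^j\chi\|\le Ar^{-j}$ for $j\le m$.

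Cover the transition annulus by balls of radius $r$ centered in it, with overlap at most $3^n$, and apply Lemma C.1 on each. Since $\chi u$ is admissible for $L^{S/2}$,

$$0\le|\Lambda^S|_m^2\le|\chi u|_m^2-|u|_m^2\le A\big(E(s)-E(s+3r)\big)-E(s).$$

Thus $E(s+3r)\le(1-1/A)E(s)$ and $|\Lambda^S|_m^2\le AE(s)$. Iterate $\lfloor\sqrt S/6\rfloor-1$ times. ∎

We use two kinds of random sets $Z$. The first is a homogeneous Poisson process on $\mathbb R^n$. For the second, take a torus of side $\ell\ge4$ carrying a Poisson process with intensity bounded above and below, an independent i.i.d. sample with bounded total intensity, and the point $0$. Lift these points periodically and delete the origin.

**Lemma C.3.** *In both cases, for $1\le p<n$ and uniformly in $\ell$,*

$$\big\|\,|\Lambda^S|_m\big\|_p\le Ce^{-c\sqrt S}. \tag{4}$$

*Hence $L=\sum_S\Lambda^S$ converges in $L^1\cap H^m$. In the second case, its periodization is the torus interpolant that equals one at $0$ and zero at the other centers.*

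*Proof.* Test with a fixed bump function times $\prod_{z\in Z\cap B_1}(1-x\cdot z/|z|^2)$. This gives

$$|L^1|_m\le C\prod_{z\in Z\cap B_1}\frac C{|z|}. \tag{5}$$

The $p'$-th moment of the product is at most $\exp(C\int_{B_1}|z|^{-p'}dz)$, which is finite for $p'<n$.

There are $(5\sqrt S/\varepsilon)^n$ or fewer balls of radius $\varepsilon\sqrt S/2$ such that every ball in the hypothesis of Lemma C.2 contains one of them. Each is empty with probability at most $\exp(-cS^{n/2})$. This remains true in the periodic case, because a ball of radius above $\sqrt n\,\ell$ is never empty. Hölder's inequality and Lemma C.2 give (4).

By (4), the periodization converges in $H^m$, and it has the required values at the centers. Let $v$ be periodic and vanish at all centers, including $0$. A periodic partition of unity writes $v$ as the periodization of a compactly supported function vanishing on $Z\cup\{0\}$. That function is orthogonal to $L^S$ for all large $S$. Hence the periodization of $L$ is orthogonal to $v$, which characterizes the minimizer. ∎

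### C.2 Exact identities

Let $H_X$ be the space of functions vanishing on $X$, with norm $|\cdot|_m$. On $\mathbb R^n$, we take the completion of the compactly supported ones. By Lemma C.1, $H_X$ has a reproducing kernel $K$. Put $Q(x)=K(x,x)$. The Lagrange function of an additional point $x$ is $L_x=K(\cdot,x)/Q(x)$. Writing $w(x)=\int L_x$, we have

$$Q(x)=|L_x|_m^{-2},\qquad U(x):=\int K(x,y)\,dy=Q(x)w(x),\qquad\mathsf d_yK=-\frac{K(\cdot,y)K(y,\cdot)}{Q(y)}. \tag{6}$$

Omitted arguments mean $x=0$. Define $f(y)=-\mathbb E\,\mathsf d_yw$ and $f_U(y)=-\mathbb E\,\mathsf d_yU$. Both functions are even.

**Lemma C.4.** *For a Poisson process of unit intensity on $\mathbb R^n$,*

$$\mathbb Ew=1,\qquad\mathbb E\Big[Q\int L^2\Big]=\gamma\,\mathbb EQ,\qquad\mathbb E[Qw^2]=\alpha\,\mathbb EU, \tag{7}$$

$$\hat f+a\hat f_U=1,\qquad\int a|\hat f_U|^2\le\mathbb EU. \tag{8}$$

*Proof.* Take intensity $\lambda\in[1,2]$. Let $X$ be the restriction of the process to a centered cube of side $\ell$, viewed as a torus. Set $Q=U=0$ when $X$ is empty.

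The pieces $\Lambda^S$ with $S<\ell/2$ agree with those on $\mathbb R^n$. By Lemma C.3, the torus versions of $w$, $\|L\|_2$ and $|L|_m$ therefore converge in $L^{5/2}$ as $\ell\to\infty$. Lemma C.1 gives $Q\le Cr^C$, where $r\ge1$ is the first dyadic radius at which its hypothesis holds on $B_r$. So all moments of $Q$ are bounded uniformly in $\ell$. It follows that all expectations in (7) converge, and that $U$ converges in $L^2$. By (P2), $f$ and $f_U$ converge in $L^2(\mathbb R^n)$.

Interpolation reproduces constants, so the weights of the centers sum to $\ell^n$ when $X\ne\emptyset$. The Mecke formula gives $\mathbb Ew=1/\lambda$ in the limit.

Next, apply (P3) and (6) to $\int Q(x)\,dx$ and $\int U(x)\,dx$. Up to exponentially small terms from the empty configuration,

$$\frac d{d\lambda}\mathbb EQ=-\mathbb E\Big[Q\int L^2\Big],\qquad\frac d{d\lambda}\mathbb EU=-\mathbb E[Qw^2].$$

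Integrate over $[1,2]$ and let $\ell\to\infty$. On $\mathbb R^n$, $Q$ scales as $\lambda^{-\gamma}$, while $w$ and $\int L^2$ scale as $\lambda^{-1}$. This proves (7).

Return to the torus, with $\lambda=1$. The function $U$ represents integration on $H_X$. Hence $\langle U,u\rangle_m=\int(u-\mathcal I_Xu)$ for every $u$, that is,

$$\mathcal AU=\mathbf 1_{\{X\ne\emptyset\}}-\sum_{x\in X}w(x;X\setminus x)\,\delta_x.$$

Applying $\mathbb E\,\mathsf d_0$ and the Mecke formula gives $\mathcal Af_U+f=(\mathbb Ew)\delta_0-e^{-\ell^n}$. Also $|U|_m^2=\int U$. Keeping only the first chaos of $\nabla^mU$ gives $\ell^n|f_U|_m^2\le\mathbb E|U|_m^2=\ell^n\,\mathbb EU$. The equation passes to the limit in distributions, and the inequality passes by lower semicontinuity. This proves (8). ∎

## D The Central Limit Theorem

### D.1 Two variance lemmas

Let $F$ be a square-integrable function of the union of independent Poisson processes of intensities $r\ge0$ and $s>0$. Define $\bar F(x)$ by centering at $x$ and averaging over the second process. Put $t=r/(r+s)$ and

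$$\mathcal V_{r,s}(F)=\mathbb E\bar F(0)^2+r\int\mathbb E[\mathsf d_y\bar F(0)\,\mathsf d_0\bar F(y)]\,dy.$$

By scaling, $\mathcal V_{r,s}(w)=\kappa_{m,n}(t)/(r+s)^2$.

**Lemma D.1.** *The form $\mathcal V_{r,s}$ is continuous on $L^2$, uniformly for $t$ bounded away from one. It equals $\sum_kb_k$, where $b_0=(\mathbb EF)^2$ and $0\le b_k\le(k+1)t^kv_k$. If $F$ is reflection invariant, then $b_1=2tv_1$.*

*Proof.* The chaos kernels of $\bar F(0)$ are those of $F$, so its $k$-th chaos has squared norm $t^kv_k$. Different orders do not interact in either term of $\mathcal V_{r,s}$. By Cauchy–Schwarz and (P2), order $k$ contributes at most $kt^kv_k$ in absolute value to the second term. For $k=1$, it contributes $r\int\mathbb E\,\mathsf d_yF\;\mathbb E\,\mathsf d_{-y}F\,dy$. This proves everything except nonnegativity, which is clear for $r=0$.

Let $r>0$, and let $F$ be bounded and depend on a bounded window. By (P1), $\mathcal V_{r,s}(F)$ is the limit of $\operatorname{Var}\delta(\mathbf 1_B\bar F)/(r|B|)$ over growing balls $B$. By density, the form is nonnegative on $L^2$, and hence on each chaos. ∎

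Call $\phi(x;\mathcal R)$ *$S$-local* if it depends only on $x$ and on the points of $\mathcal R$ within distance $SN^{-1/n}$ of $x$. Define

$$\mathcal S_j(\phi)=\sum_{i\le j}\phi(X_i;\mathcal R_j\setminus X_i)-j\int\phi(x;\mathcal R_j)\,p_d(x)\,dx.$$

**Lemma D.2.** *Let $S\ge1$ and $p>2$. If $\phi$ is $S$-local and $\|\phi(x;\mathcal R_j)\|_p\le b$ for all $x$ and $j\le N$, then $\|\mathcal S_N(\phi)\|_2\le CS^nb\sqrt N$.*

*Proof.* Put $\phi_{ij}=\phi(X_i;\mathcal R_j\setminus X_i)$, $Y_j=\sum_{i\le j}\phi_{ij}$ and $Y_j'=N\int\phi(x;\mathcal R_j)p_d$. Let $\nu(x)$ be one plus the number of points of $\mathcal R_N$ within $2SN^{-1/n}$ of $x$. Each of its $L^q$ norms is $O(S^n)$. With $\phi_{N,N-1}=0$, Cauchy–Schwarz gives

$$(Y_N-Y_{N-1})^2\le2\sum_{i:\,|X_i-X_N|\le SN^{-1/n}}\nu(X_i)\,(\phi_{iN}^2+\phi_{i,N-1}^2).$$

By exchangeability, the first terms have total mean at most $2\,\mathbb E[\nu(X_N)^2\phi_{NN}^2]$. Integrating out $X_N$ bounds the mean of the second terms by $CS^n\,\mathbb E[\nu(X_1)\phi_{1,N-1}^2]$. Hölder's inequality bounds both by $CS^{2n}b^2$.

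The same argument, with $N\int p_d\,dx$ in place of the sum, bounds $\mathbb E(Y_N'-Y_{N-1}')^2$. The Efron–Stein inequality now bounds the variance of $\mathcal S_N=Y_N-Y_N'$ by $CNS^{2n}b^2$. Its mean is $\mathbb E(Y_{N-1}'-Y_N')=O(S^nb)$. ∎

### D.2 Proof of Theorem 3.1

**Step 1: The cancellation.** Let $L_x$ be the Lagrange function of a point $x$ added to $\mathcal R\cup\mathcal G$. Define

$$W_\theta(x;\mathcal R)=T\,\mathbb E_{\mathcal G}\int L_x\,\dot p_\theta,\qquad\eta_\theta=\frac{Np_d}{Np_d+Mp_\theta},\qquad\phi_\theta=(1-\eta_\theta)W_\theta.$$

With $X=\mathcal R_N\cup\mathcal G$, expansion in the Lagrange basis of $X$ gives

$$D-\mathcal I_X\eta_\theta=\sum_{x\in\mathcal R_N}(1-\eta_\theta(x))L_x-\sum_{y\in\mathcal G}\eta_\theta(y)L_y.$$

Integrate against $T\dot p_\theta$ and average over $\mathcal G$. By the Mecke formula and the identity $M\eta_\theta p_\theta=N(1-\eta_\theta)p_d$, the right side becomes exactly $\mathcal S_N(\phi_\theta)$.

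The function $u=T\eta_\theta/N$ is bounded in $C^m$, and $\int u\,\dot p_\theta=-\nabla J_{\tau_N}(\theta)$. Let $h_X$ be the largest distance from a point of the torus to $X$. Apply Lemma C.1 on balls of radius $2h_X/\varepsilon$ and average over their centers. Since $|u-\mathcal I_Xu|_m\le|u|_m$, we obtain $\|u-\mathcal I_Xu\|_2\le Ch_X^m|u|_m$. A union bound over cubes missed by $\mathcal G$ gives $\mathbb E_{\mathcal G}h_X^m\le C(\log T/T)^{m/n}$. Because $m>n/2$, it follows that, uniformly in $\theta$,

$$\Psi_N(\theta)=-\nabla J_{\tau_N}(\theta)+N^{-1}\mathcal S_N(\phi_\theta)+o(N^{-1/2}). \tag{9}$$

**Step 2: Convergence in $C^1$.** Center the torus at $x$ and dilate it by $T^{1/n}$. Lemma C.3 gives $W_\theta=\sum_SW_\theta^S$, where

$$W_\theta^S(x;\mathcal R)=\mathbb E_{\mathcal G}\int\Lambda^S(z)\,\dot p_\theta(x+T^{-1/n}z)\,dz.$$

Each $W_\theta^S$ is $S$-local. For $\mathcal R=\mathcal R_j$ with $j\le N$, its $L^{5/2}$ norm is at most $Ce^{-c\sqrt S}$. Lemma D.2 and (9) imply that $\Psi_N\to-\nabla J_\tau$ in $L^2(\Theta)$, in probability.

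Let $B$ be the window on which $\Lambda^S$ depends. The likelihood of $\mathcal G\cap B$ is proportional to $\exp(-M\int_Bp_\theta)\prod_{y\in\mathcal G\cap B}p_\theta(y)$. Its $k$-th derivatives in $\theta$ are at most $C_k(S^n+\#(\mathcal G\cap B))^k$ times the likelihood itself. The bound (5) justifies differentiation under the expectation. Cauchy–Schwarz then bounds the $L^2$ norm of each $k$-th derivative of $W_\theta^S$ by $C_kS^{nk}e^{-c\sqrt S}$, which is summable.

Since $\Psi_N=N^{-1}\sum_iW_\theta(X_i;\mathcal R_N\setminus X_i)$, every Sobolev norm of $\Psi_N$ on $\Theta$ is bounded in probability. Interpolation and Sobolev embedding give convergence in $C^1(\Theta)$.

**Step 3: The iteration.** Choose $\mathcal B$ on which $\nabla^2J_\tau$ is positive definite. With probability tending to one, $-\Psi_N$ is strongly monotone on $\mathcal B$, and $\Psi_N$ points inward on the boundary. It then has a unique zero $\hat\theta_N$, and $\hat\theta_N\to\theta^*$ in probability.

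Fix the training set. The hypothesis of Lemma C.2 holds deterministically for large $S$. By (5), the update therefore has a second moment bounded uniformly in $\theta$. So

$$\mathbb E\big[|\theta_{t+1}-\hat\theta_N|^2\mid\theta_t\big]\le(1-c\epsilon_t)|\theta_t-\hat\theta_N|^2+C(\mathcal R_N)\,\epsilon_t^2.$$

The supermartingale convergence theorem gives $\theta_t\to\hat\theta_N$ almost surely. Finally, the mean value theorem and (9) give

$$\sqrt N(\hat\theta_N-\theta_N^*)=\mathbf H^{-1}N^{-1/2}\mathcal S_N(\phi_{\theta_N^*})+o_P(1).$$

It remains to show that $N^{-1/2}\mathcal S_N(\phi_{\theta_N^*})\Rightarrow\mathcal N(0,\Sigma)$. By the Cramér–Wold device, we may treat $\dot p_\theta$ as a scalar.

**Step 4: Bounded local approximation.** Fix a dyadic $S_0$. Let $\omega(Z)$ be $\int L^{S_0}$ truncated to $[-b,b]$. Let $\bar\omega_s(Z)$ be its mean after adding to $Z$ a Poisson process of intensity $s$. With $r(x)=\tau p_d(x)$ and $s(x)=(1-\tau)p_{\theta^*}(x)$, put

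$$\phi^0(x;\mathcal R)=(1-\eta(x))\,\dot p_{\theta^*}(x)\,\bar\omega_{s(x)}\big(T^{1/n}(\mathcal R-x)\big).$$

On $B_{S_0}$, the dilated generated points converge in total variation to a Poisson process of intensity $s(x)$, uniformly in $x$. Consider the difference between $\phi^0$ and the part of $\phi_{\theta_N^*}$ with $S\le S_0$. It is $S_0$-local. By the $L^{5/2}$ bound, it tends to zero in $L^{9/4}$ as $N\to\infty$ and then $b\to\infty$, uniformly in $x$ and $j\le N$.

Apply Lemma D.2 to this difference and to the pieces with $S>S_0$. We find that $\limsup_N N^{-1/2}\|\mathcal S_N(\phi_{\theta_N^*}-\phi^0)\|_2$ tends to zero as $b\to\infty$ and then $S_0\to\infty$.

**Step 5: Poissonization.** Let $j<j'$ lie within $N^{2/3}$ of $N$. Both $\mathcal S_j(\phi^0)$ and $\mathcal S_{j'}(\phi^0)$ have mean $O(1)$. Resampling $X_i$ changes each of them by an amount bounded in $L^4$.

For $i\le j$, the two changes agree up to $O(N^{-1/3})$, unless one of $X_{j+1},\dots,X_{j'}$ lies within $2S_0N^{-1/n}$ of the old or new position of $X_i$. That event has probability $O(N^{-1/3})$. Only $O(N^{2/3})$ indices exceed $j$. The Efron–Stein inequality thus gives $\|\mathcal S_{j'}(\phi^0)-\mathcal S_j(\phi^0)\|_2=o(\sqrt N)$.

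We may therefore replace $N$ by an independent $N'\sim\mathrm{Poisson}(N)$. By locality, $\int\phi^0(x;\mathcal R_{N'})p_d$ has variance $O(1/N)$, and its mean tends to a limit $\mu^0$. Hence

$$\mathcal S_N(\phi^0)=\delta(\phi^0-\mu^0)+o_P(\sqrt N),$$

where $\delta$ refers to the Poisson process $\mathcal R_{N'}$.

Split the torus into order $N$ equal cubes. Their contributions to $\delta(\phi^0-\mu^0)$ are centered, have bounded third absolute moments, and have a dependency graph of bounded degree. In (P1), substitute $y=x+T^{-1/n}z$. The variance divided by $N$ then tends to

$$\int(1-\eta)^2\,\dot p_{\theta^*}^2\,\mathcal V_{r(x),s(x)}(\omega)\,p_d\,dx-(\mu^0)^2.$$

So $N^{-1/2}\mathcal S_N(\phi^0)$ is asymptotically normal with this variance.

Now let $b\to\infty$ and $S_0\to\infty$. Then $\omega\to w$ in $L^2$, uniformly over the intensities involved. By Lemma D.1 and (7), the variance tends to $\mathbb E_{p_d}[\kappa_{m,n}(\eta)\psi^2]-(\mathbb E_{p_d}\psi)^2=\Sigma$. Together with Step 4, this completes the proof. ∎

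## E The Cost of Memorization

The Poisson process now has unit intensity, the $v_k$ refer to $w$, and $\bar Q=\mathbb EQ$. Lemma D.1 and the bound $(k+1)\tau^k\le2\tau/(1-\tau)$, valid for $k\ge1$, give

$$0\le\kappa_{m,n}(\tau)-1-2\tau v_1\le\frac{2\tau}{1-\tau}\sum_{k\ge2}v_k,\qquad v_1=\int|\hat f|^2. \tag{10}$$

### E.1 Proof of Theorem 4.1(a)

The upper bound follows from (10) and Lemma C.3.

For the lower bound, let $k_0=\int_0^\infty(1+v^\alpha)^{-1}dv\le\alpha/\gamma$. The function $g=\sqrt Q\,L$ has $|g|_m=1$. By Fourier inversion and Cauchy–Schwarz,

$$Q=g(0)^2\le\int\frac{d\xi}{\bar Q^{-1}+a}\,\Big(\frac{\int g^2}{\bar Q}+1\Big)=k_0\,\bar Q^{\gamma/\alpha}\Big(\frac{\int g^2}{\bar Q}+1\Big).$$

Take expectations and use (7). Also, $(\mathbb EU)^2\le\bar Q\,\mathbb E[Qw^2]=\alpha\bar Q\,\mathbb EU$. These give

$$\bar Q^{1/\alpha}\le\alpha k_0,\qquad\mathbb EU\le\alpha\bar Q,\qquad\mathbb E[Qw^2]\le\alpha^2\bar Q. \tag{11}$$

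For $\mu>0$, we have pointwise $\mu|\hat f|^2+|1-\hat f|^2/a\ge\mu/(1+\mu a)$. Integrating and using (8) and (11) yields

$$\mu v_1+\alpha^{1+\alpha}k_0^\alpha\ge k_0\,\mu^{\gamma/\alpha}.$$

Choose $\mu=(k_0y)^\alpha$ with $y^\gamma=\alpha^{2+\alpha}$. Then

$$v_1\ge\frac\gamma{\alpha y}=\frac\gamma{\alpha^2}\,\alpha^{-3/\gamma}\ge e^{-3}\,\frac{n(2m-n)}{4m^2}.$$

Since $2e^3<41$, the claim follows from (10). ∎

### E.2 Proof of Theorem 4.1(b)

Now $\beta$ is fixed, $n$ is large, and $c,C$ depend only on $\beta$. Put $q=Q/\bar Q$ and $\zeta=w-1$. The identities (7) control moments weighted by $q$. The first two steps allow us to remove that weight.

**Step 1: Concentration of $Q$.** The union of $k$ independent copies of the process has intensity $k$, and $Q$ decreases when points are added. By scaling,

$$\mathbb P(Q>k^\gamma t)\le\mathbb P(Q>t)^k,$$

and the same holds with non-strict inequalities inside the probabilities. Let $t_0$ be a median of $Q$, and put $Y=\gamma^{-1}\log(Q/t_0)$. Then $\mathbb P(Y>\log k)\le2^{-k}$ and $\mathbb P(Y<-\log k)\le1-2^{-1/k}\le1/k$. Since $|Q/t_0-1|\le\gamma|Y|e^{Y_+}$, we obtain

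$$\|q-1\|_4\le C\gamma,\qquad\mathbb P(q>3)\le2^{1-2^{n/\beta}}. \tag{12}$$

**Step 2: Close pairs.** Let $d$ be the distance from $0$ to the process, and let $\Omega=\{d<r_n/2\}$. Then $\mathbb P(\Omega)\le2^{-n}$. Formula (3) gives $Q\ge c\gamma^{-1}(d/r_n)^\beta$. Together with $\mathbb P(d\ge r_n)=1/e$ and (11), this yields

$$c/\gamma\le\bar Q\le C/\gamma,\qquad q\ge c\,(d/r_n)^\beta. \tag{13}$$

We also need a crude moment bound. The hypothesis of Lemma C.2 fails with probability at most $AS^{n/2}\exp(-S^{n/2}/A)$. Formula (3), at radius $\min(d,1)$, gives $\|\,|L^1|_m\|_{16}\le n^C$. Summing the bounds of Lemma C.2 over $S$, with Hölder's inequality, gives $\|w\|_8\le\exp(n^C)$.

Let $U^y$ be the value of $U(0)$ after a point $y$ is added. By (6), $U^y=U(0)-K(0,y)w(y)$. Since $K(0,y)^2\le Q(0)Q(y)$,

$$(U^y/\bar Q)^2\le2q(0)\big(q(0)w(0)^2+q(y)w(y)^2\big).$$

On $\{q(0)\le3\}$, the right side has expectation at most $12\alpha^2$, by (11). On the complement, its expectation is at most $4\|q\|_4^2\|w\|_8^2\,\mathbb P(q>3)^{1/4}=o(1)$, by (12). Now $w=U/Q$, so (13) and the Mecke formula give

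$$\mathbb E[w^2\mathbf 1_\Omega]\le C\int_{B_{r_n/2}}\Big(\frac{r_n}{|y|}\Big)^{2\beta}\,\mathbb E(U^y/\bar Q)^2\,dy\le C2^{-n}. \tag{14}$$

**Step 3: The weighted variance.** The first and third identities in (7) imply

$$\mathbb E[q\zeta^2]=\gamma+(\alpha-2)\,\mathbb E[(q-1)\zeta]=\gamma+O(\gamma\|\zeta\|_2).$$

Outside $\Omega$ we have $q\ge c$. So (14) gives $\|\zeta\|_2^2\le C\,\mathbb E[q\zeta^2]+C2^{-n}$. Therefore

$$\|\zeta\|_2^2\le C\gamma,\qquad\mathbb E[q\zeta^2]=\gamma+O(\gamma^{3/2}). \tag{15}$$

**Step 4: The first chaos carries the variance.** Let $h=(1+\bar Qa)^{-1}$ and $\sigma^2=\int h^2$. Direct integration gives $\int h=k_0\bar Q^{-1/\alpha}$ and $\sigma^2=(\gamma/\alpha)\int h$. By (11) and (13),

$$\int h\le C,\qquad\gamma/\alpha^2\le\sigma^2\le C\gamma.$$

Any real $\varphi$ with $|\hat\varphi|\le h$ thus has $\|\varphi\|_\infty\le C$ and $\|\varphi\|_2^2\le C\gamma$. By (P2), $\|I_1(\varphi)\|_4\le C\gamma^{1/4}$.

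Put $\Xi=-I_1(\check h)$, where $\check h$ is the inverse Fourier transform of $h$. Then $\mathbb E\,\Xi^2=\sigma^2$ and $\mathbb E[\zeta\Xi]=\int\hat fh$. Multiplying the first identity of (8) by $h^2$ gives

$$\hat fh=h^2-\big(\hat f_U/\bar Q-\hat f\big)(h-h^2).$$

Here $f_U/\bar Q-f=-\mathbb E\,\mathsf d_y[(q-1)w]$. Integrating, and using (P2) and Hölder's inequality, we obtain

$$\mathbb E[\zeta\Xi]=\sigma^2+O\big(\|q-1\|_4\,\|w\|_2\,\gamma^{1/4}\big)=\sigma^2+O(\gamma^{5/4}).$$

By (12) and (15), inserting the weight $q$ changes $\mathbb E[\zeta\Xi]$ and $\mathbb E\,\Xi^2$ by $O(\gamma^{3/2})$. Hence

$$0\le\mathbb E[q(\zeta-\Xi)^2]=\gamma-\sigma^2+O(\gamma^{5/4}).$$

Since $\sigma^2\ge\gamma/\alpha^2$, it follows that $\sigma^2=\gamma+O(\gamma^{5/4})$ and $\mathbb E[q(\zeta-\Xi)^2]=O(\gamma^{5/4})$.

Outside $\Omega$ we may drop $q$. On $\Omega$, we use (14) and the $L^4$ bound on $\Xi$. Thus $\|\zeta-\Xi\|_2^2=O(\gamma^{5/4})$. As $\Xi$ belongs to the first chaos,

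$$\sum_{k\ge2}v_k=O(\gamma^{5/4}),\qquad\sum_{k\ge1}v_k=\|\zeta-\Xi\|_2^2+2\,\mathbb E[\zeta\Xi]-\sigma^2=\gamma+O(\gamma^{5/4}).$$

Substitution in (10) proves the claim. ∎

### E.3 Proof of Corollary 4.2

The order $\lfloor n/2\rfloor+1$ has $\beta\in\{1,2\}$, so its factor is at most $1+(4+o(1))\tau/n$. By Theorem 4.1(b), for large $n$ it is strictly better than each of the finitely many other orders with $\beta\le200$.

For the remaining orders, $n(2m-n)/m^2\ge200/n$. Indeed, this quantity is at least $\beta/n$ when $m\le n$, and at least $n/m$ when $n<m\le n^2/200$. Theorem 4.1(a) bounds their factors below by $1+200\tau/(41n)$, and $200/41>4$. ∎
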